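\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eL}{\mathcal{L}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newtheorem{alg}{Algorithm}

\title{\bf High-order proximal-point methods with segment search:\\ a short proof of the convergence rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahookhosh and Nesterov \cite{AN2} showed that the accelerated $p$th-order proximal-point method with segment search minimizes a convex composite function at the rate $\mathcal{O}(k^{-(3p+1)/2})$. We give a short self-contained proof that treats the exact and inexact methods together. Two quantities increase at every iteration: the $(p+1)$th root of the total weight, and the slack in the estimating sequence inequality. A weighted geometric mean of their increments is bounded below by a constant, so the rate follows from one application of H\"older's inequality to two telescoping sums. No recursive inequality has to be solved, and the iterations are not sorted into types. We recover the constants stated in \cite{AN2}, except for one step size at $p=1$, for which we show that the stated constant is too small.
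\end{abstract}

\noindent\textbf{Keywords:} Convex composite optimization, High-order proximal-point operator, Segment search, Estimating sequences, Convergence rate

\section{Introduction}\label{sec:intro}

\paragraph{Motivation.}
For convex functions with a Lipschitz continuous $p$th derivative, methods of order $p$ cannot in general converge faster than $k^{-(3p+1)/2}$; see \cite{ASS}. Nesterov \cite{NesSS} reached this rate by letting the center of the high-order proximal-point operator of \cite{NesProx} move along a segment. Ahookhosh and Nesterov \cite{AN2} extended the construction to composite objectives $F=f+\psi$. Their main result \cite[Theorem~11]{AN2} is the estimate
\begin{equation}\label{eq:main}
F(x_k)-F^*\le \frac{4^pHR_0^{p+1}}{1-\beta}\Big(1+\frac{2(k-1)}{p+1}\Big)^{-\frac{3p+1}{2}},
\end{equation}
where $H$ is the regularization parameter, $\beta$ is the relative tolerance of the proximal steps, and $R_0$ is the initial distance to a solution. The iteration bound for their superfast methods is a special case.

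Such rates rest on an observation of Monteiro and Svaiter \cite{MS}. The error is at most $R_0^2/(2A_k)$, where $A_k$ is the total weight of the steps, and the slack in the underlying inequality is bounded, which forces $A_k$ to grow. The customary proof of this growth has three stages. One bounds $\sqrt{A_k}$ below by a sum, minimizes that sum under a weighted constraint (a reverse H\"older inequality), and then solves the resulting recursive inequality
\begin{equation}\label{eq:old}
A_k\ge \mathrm{const}\cdot\Big(\sum_{i=1}^kA_i^{\frac{p-1}{3p+1}}\Big)^{\frac{3p+1}{p+1}}.
\end{equation}
This is the route of \cite{BJLLS,Gas,NesSS} and, with modifications, of \cite{CHJJS}. In \cite{AN2}, the last two stages are imported from \cite{NesSS}. Song, Jiang and Ma \cite[Lemma~2.6]{SJM} express the growth condition through the ratios $A_i^p/(A_i-A_{i-1})^{p+1}$, as we shall, but they too continue with a reverse H\"older inequality and a recursion.

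One can also avoid \eqref{eq:old} by changing the method, for example by prescribing the weights as in \cite{KG}. The shortest argument known to us, and the closest to ours, is due to Dorn \cite[Lemma~2.2]{Dorn}. He tunes the damped iteration of \cite{CHJJS} to a number of steps fixed in advance, bounds the number of damped steps, and sums the increments of $A_k^{1/(p+1)}$ over the other steps. We use the same root of $A_k$. Our contribution is to multiply its increment by a power of the increment of the slack. This gives a single inequality valid at every step, so that no horizon, threshold or counting is needed and the methods of \cite{AN2} can be left unchanged.

\subsection{Content}
In Section~\ref{sec:method}, we write the exact and inexact methods of \cite{AN2} as one algorithm and reduce the segment search to one inequality (Lemma~\ref{lem:model}). It takes the place of the two three-case analyses in \cite[Lemmas~9 and~10]{AN2}. In Section~\ref{sec:rate}, we prove the rate (Theorem~\ref{thm:rate}) and read off \eqref{eq:main} and its exact counterpart (Corollary~\ref{cor:AN}). Apart from basic convexity, we use only the inequality of arithmetic and geometric means (AM--GM) and H\"older's inequality.

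The inexact method appears in \cite{AN2} with two step coefficients, $\frac14$ in Algorithm~2 and $\frac12$ in Algorithm~5. We prove \eqref{eq:main} for both when $p\ge2$, and for $\frac12$ when $p=1$. For $p=1$ and the coefficient $\frac14$, we prove it with $8$ in place of $4$, and Example~\ref{exa:p1} shows that it is false with $4$.

Section~\ref{sec:super}, on which the proof does not depend, records the consequences for the superfast methods. Section~\ref{sec:concl} concludes.

\subsection{Notation and generalities}
We keep the notation of \cite{AN2}. The space $\E$ is finite-dimensional, and a self-adjoint positive-definite operator $B:\E\to\E^*$ defines the norms $\|x\|=\ip{Bx}{x}^{1/2}$ and $\|g\|_*=\ip{g}{B^{-1}g}^{1/2}$. For a convex function $f$, we put
\[
\ell_T(x)=f(T)+\ip{\nabla f(T)}{x-T}.
\]
If $f$ is not differentiable at $T$, then $\nabla f(T)$ is the subgradient delivered together with $T$. The order $p\ge1$ is an integer, and we abbreviate
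\[
m=\tfrac{p-1}{2},\qquad n=\tfrac{3p+1}{2},\qquad \gamma=\tfrac{p+1}{n}\in(0,1],\qquad\text{so that}\quad 1-\gamma=\tfrac mn .
\]

\section{Exact and inexact high-order segment search methods}\label{sec:method}
We study the problem
\begin{equation}\label{eq:prob}
\min_{x\in\dom\psi}\ \{F(x)=f(x)+\psi(x)\},
\end{equation}
with closed convex functions $f$ and $\psi$, neither of which need be smooth, such that $\dom\psi\subseteq\operatorname{int}(\dom f)$. Let $x^*$ be a solution, $F^*=F(x^*)$, and $R_0=\|x_0-x^*\|$. Fix $H>0$ and $\beta\in[0,1)$ with $\beta\le1/p$; this includes the range $\beta\le3/(3p+2)$ of \cite{AN2}. Set
\[
c=\Big(\frac{1-\beta}{H}\Big)^{1/p}.
\]
A pair $(T,G)$ with $G\in\nabla f(T)+\partial\psi(T)$ is an \emph{acceptable solution} for the center $y$ if
\begin{equation}\label{eq:acc}
\big\|G-H\|y-T\|^{p-1}B(y-T)\big\|_*\le\beta\|G\|_* .
\end{equation}

At iteration $k$, the methods hold two points $x_k$ and $v_k$ and search along $u_k=v_k-x_k$. A \emph{trial} is a triple $(\tau,T,G)$ such that $\tau\in[0,1]$ and $(T,G)$ is acceptable for the center $x_k+\tau u_k$. Its \emph{slope} is $b=\ip{G}{u_k}$. The search returns one or two trials $(\tau_j,T_j,G_j)$ with weights $\alpha_j\ge0$ summing to one, and these define
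\begin{equation}\label{eq:avg}
x_{k+1}=\sum_j\alpha_jT_j,\qquad
\eL_k=\sum_j\alpha_j\ell_{T_j}+\psi,\qquad
g_k^{\frac{p+1}{p}}=\sum_j\alpha_j\|G_j\|_*^{\frac{p+1}{p}} .
\end{equation}
By convexity, $\eL_k\le F$. There are two searches in \cite{AN2}, and we attach a constant $\sigma$ to each.

\begin{description}
\item[Exact search ($\beta=0$, $\sigma=c$).] Let $(T,\tau)$ minimize $F(T)+\frac{H}{p+1}\|T-x_k-\tau u_k\|^{p+1}$ over $\dom\psi\times[0,1]$. Optimality in $T$ provides $G$ satisfying \eqref{eq:acc}, and this trial is returned. The derivative of the objective in $\tau$ is $b$, so optimality in $\tau$ gives
\begin{equation}\label{eq:one}
(\theta-\tau)b\ge0\qquad\text{for all }\theta\in[0,1].
\end{equation}

\item[Inexact search ($\sigma=c/2$).] Make a trial at $\tau=0$ and return it if $b\ge0$. Otherwise, make a trial at $\tau=1$ and return it if $b\le0$. In both cases \eqref{eq:one} holds. If both tests fail, return two trials with $\tau_1\le\tau_2$, $b_1\le0\le b_2$, and
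\begin{equation}\label{eq:two}
\alpha_1b_1+\alpha_2b_2=0,\qquad \alpha_1(\tau_1-\tau_2)b_1\le\tfrac c2\,g_k^{\frac{p+1}{p}} .
\end{equation}
\end{description}

\begin{alg}[High-Order Proximal-Point Segment Search \cite{AN2,NesSS}]\label{alg:main}
Choose $x_0=v_0\in\dom\psi$ and $\lambda\in(0,\sigma]$, and set $A_0=0$ and $\Psi_0(x)=\frac12\|x-x_0\|^2$. For $k=0,1,\dots$:
\begin{enumerate}
\item Run the search and form \eqref{eq:avg}. If $g_k=0$, stop: $x_{k+1}$ is optimal.
\item Find $a_{k+1}>0$ and $A_{k+1}=A_k+a_{k+1}$ from
\begin{equation}\label{eq:step}
a_{k+1}^2=\lambda A_{k+1}\,g_k^{\frac{1-p}{p}} .
\end{equation}
\item Set $\Psi_{k+1}=\Psi_k+a_{k+1}\eL_k$ and $v_{k+1}=\argmin_{x\in\dom\psi}\Psi_{k+1}(x)$.
\end{enumerate}
\end{alg}

The exact search with $\lambda=c$ gives Algorithm~1 of \cite{AN2}. The inexact search gives Algorithm~2 of \cite{AN2} for $\lambda=c/4$, and the upper level of Algorithm~5 for $\lambda=c/2$ (see also Remark~\ref{rem:misprint}). As in \cite[Theorem~11]{AN2}, we consider any run in which the searches return, no matter how the trials are found.

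The first lemma is known \cite[Lemma~2.2]{AN1}. We include a proof, with AM--GM in place of the original calculus argument.

\begin{lem}[progress of an acceptable solution]\label{lem:acc}
If \eqref{eq:acc} holds, then $\ip{G}{y-T}\ge c\|G\|_*^{(p+1)/p}$.
\end{lem}

\begin{proof}
Assume $G\ne0$, put $r=\|y-T\|$, and define $s$ by $Hr^p=s(1-\beta)\|G\|_*$. The triangle inequality in \eqref{eq:acc} gives $s\ge1$. Squaring \eqref{eq:acc}, dividing by $2Hr^p\|G\|_*$, and using weighted AM--GM, we get
\[
\frac{\ip{G}{y-T}}{r\|G\|_*}\ge\frac{1+\beta}{2}\,s^{-1}+\frac{1-\beta}{2}\,s\ge s^{-\beta}\ge s^{-1/p}=\frac{c\|G\|_*^{1/p}}{r}.\qedhere
\]
\end{proof}

The next inequality is all that we need to know about the search.

\begin{lem}[lower bound for the model]\label{lem:model}
For all $z\in\dom\psi$ and all $w$ in the segment $[x_k,v_k]$,
\begin{equation}\label{eq:model}
\eL_k(z)\ge F(x_{k+1})+\sigma g_k^{\frac{p+1}{p}}-g_k\|z-w\| .
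\end{equation}
\end{lem}

\begin{proof}
Write $w=x_k+\theta u_k$, so that $z-T_j=(x_k+\tau_ju_k-T_j)+(\theta-\tau_j)u_k+(z-w)$. By the convexity of $\psi$ and Lemma~\ref{lem:acc},
\[
\ell_{T_j}(z)+\psi(z)\ge F(T_j)+\ip{G_j}{z-T_j}
\ge F(T_j)+c\|G_j\|_*^{\frac{p+1}{p}}+(\theta-\tau_j)b_j-\|G_j\|_*\|z-w\| .
\]
Average with the weights $\alpha_j$. Convexity gives $\sum_j\alpha_jF(T_j)\ge F(x_{k+1})$ and $\sum_j\alpha_j\|G_j\|_*\le g_k$. The sum $\sum_j\alpha_j(\theta-\tau_j)b_j$ is nonnegative under \eqref{eq:one}. Under \eqref{eq:two}, it equals $-\alpha_1(\tau_1-\tau_2)b_1\ge-\frac c2g_k^{(p+1)/p}$.
\end{proof}

\section{Convergence rate of the segment search methods}\label{sec:rate}

\begin{thm}[convergence rate of Algorithm~\ref{alg:main}]\label{thm:rate}
Let $K=\lambda^{m+1}(2\sigma-\lambda)^m$ and $W_k=1+(k-1)(p+1)^{-\gamma}$. Then, for all $k\ge1$,
\begin{equation}\label{eq:rate}
F(x_k)-F^*\le\frac{R_0^{p+1}}{2pK}\,W_k^{-\frac{3p+1}{2}} .
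\end{equation}
\end{thm}

\begin{proof}
We may assume that $g_0,\dots,g_{k-1}>0$, since otherwise $x_k$ is optimal. We follow the two quantities
\[
t_i=A_i^{\frac1{p+1}},\qquad S_i=2\big[\Psi_i(v_i)-A_iF(x_i)\big],\qquad t_0=S_0=0 .
\]
Fix $i<k$ and write $a=a_{i+1}$, $A=A_{i+1}$, $g=g_i$, and $r=\|v_{i+1}-v_i\|$. Since $\Psi_i$ is $1$-strongly convex, $\Psi_i(v_{i+1})\ge\Psi_i(v_i)+\frac12r^2$. We use this and $F\ge\eL_i$, then \eqref{eq:model} with $(z,w)=(x_i,x_i)$ and $(z,w)=(v_{i+1},v_i)$, and finally \eqref{eq:step}:
\begin{equation}\label{eq:slack}
\begin{split}
S_{i+1}-S_i&\ge r^2+2\big[A_i\eL_i(x_i)+a\eL_i(v_{i+1})-AF(x_{i+1})\big]\\
&\ge r^2-2agr+2\sigma Ag^{\frac{p+1}{p}}
\ \ge\ 2\sigma Ag^{\frac{p+1}{p}}-a^2g^2
\ =\ (2\sigma-\lambda)Ag^{\frac{p+1}{p}} .
\end{split}
\end{equation}
Raise this to the power $m$ and substitute $g^{(p-1)/p}=\lambda A/a^2$ to obtain
\begin{equation}\label{eq:elim}
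(S_{i+1}-S_i)^m\ge KA^p/a^{p+1}.
\end{equation}
On the other hand, $a=t_{i+1}^{p+1}-t_i^{p+1}\le(p+1)\,t_{i+1}^p(t_{i+1}-t_i)$. Hence,
\begin{equation}\label{eq:key}
(t_{i+1}-t_i)^{p+1}\,(S_{i+1}-S_i)^m\ge K(p+1)^{-(p+1)} .
\end{equation}
For $i=0$ we have $a=t_1^p(t_1-t_0)$, so the right-hand side improves to $K$. Take $n$th roots and sum over $i$. By H\"older's inequality,
\[
K^{1/n}W_k\le\sum_{i=0}^{k-1}(t_{i+1}-t_i)^{\gamma}(S_{i+1}-S_i)^{1-\gamma}\le t_k^{\gamma}S_k^{1-\gamma}=(A_kS_k^m)^{1/n}.
\]

Finally, $\Psi_k(v_k)\le\Psi_k(x^*)\le A_kF^*+\frac12R_0^2$, that is, $2A_k(F(x_k)-F^*)\le R_0^2-S_k$. Thus $\zeta=S_k/R_0^2$ lies in $(0,1]$, and
\[
2KW_k^n\,(F(x_k)-F^*)\le(R_0^2-S_k)S_k^m=R_0^{p+1}(1-\zeta)\zeta^m\le R_0^{p+1}/p,
\]
because $p\zeta^m\le1+\zeta+\dots+\zeta^{p-1}$ by AM--GM.
\end{proof}

It remains to put \eqref{eq:rate} in the form used in \cite{AN2}.

\begin{cor}[Theorems~5 and~11 of \cite{AN2}]\label{cor:AN}
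For all $k\ge1$,
\[
F(x_k)-F^*\le C\,\frac{HR_0^{p+1}}{1-\beta}\Big(1+\frac{2(k-1)}{p+1}\Big)^{-\frac{3p+1}{2}},\qquad
C=\begin{cases}
2^p/p&\text{exact search, }\lambda=c,\\
4^p/p&\text{inexact search, }\lambda=c/2,\\
2\cdot4^p/p&\text{inexact search, }\lambda=c/4.
\end{cases}
\]
In particular, \eqref{eq:main} holds for $\lambda=c/2$ and $p\ge1$, and for $\lambda=c/4$ and $p\ge2$.
\end{cor}

\begin{proof}
Let $V_k=1+\frac{2(k-1)}{p+1}$. Termwise comparison gives $V_k/W_k\le\max\{1,2(p+1)^{\gamma-1}\}$, and so
\[
(V_k/W_k)^n\le\max\Big\{1,\,4\big(\tfrac{8}{p+1}\big)^m\Big\}\le4\cdot3^m,
\]
since either $m=0$ or $p\ge2$. By \eqref{eq:rate}, any $C\ge2\cdot3^mc^p/(pK)$ will do. In the three cases, $K/c^p$ equals $1$, $2^{-p}$, and $3^m4^{-p}$, and we have $2\cdot3^m\le2^p$.
\end{proof}

For $\lambda=\sigma$, the bound \eqref{eq:rate} is asymptotically smaller than those of \cite{AN2} by the factor $p\big(\frac{p+1}{2}\big)^{(p-1)/2}$. The lower bound on $\min\Psi_k$ that is also listed in \cite[Theorem~5]{AN2} is the sum of the inequalities \eqref{eq:slack}.

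\begin{rem}[two misprints]\label{rem:misprint}
The listings in \cite{AN2} have $A_{k+1}+a_{k+1}$ where \eqref{eq:step} has $A_k+a_{k+1}$, whereas the proofs there use \eqref{eq:step}. For Algorithm~2 of \cite{AN2}, our bound holds under either reading. Indeed, the printed equation is \eqref{eq:step} with a variable $\lambda\in[c/4,c/2]$. Since $K=\lambda[\lambda(2\sigma-\lambda)]^m$ increases on $(0,\sigma]$, inequality \eqref{eq:elim} still holds with the value of $K$ at $c/4$. Also, the range $k\ge0$ in \cite[Theorem~11]{AN2} should be $k\ge1$, because $F(x_0)-F^*$ does not depend on $H$.
\end{rem}

The only case in which Corollary~\ref{cor:AN} does not give \eqref{eq:main} is one in which \eqref{eq:main} fails.

\begin{exa}[the constant for $p=1$ and $\lambda=c/4$]\label{exa:p1}
Let $\E=\R^2$ with the standard norm, $\psi=0$, $p=H=1$, $\beta=0$, and $\lambda=\frac14$. The weights do not depend on $f$, and they satisfy $A_1=\frac14$ and $A_N\sim N^2/16$. For large $N$, take
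\[
r=\tfrac53A_N,\qquad f(\xi,\eta)=|\xi|+r|\eta|,\qquad x_0=(r,r).
\]
A center $(\xi,\eta)$ with $\xi>1$ and $|\eta|\le r$ yields $T=(\xi-1,0)$ and $G=(1,\eta)$. Hence $x_1=(r-1,0)$ and $v_1=(r-A_1,\frac54A_N)$. We construct a run in which, for $1\le k\le N$,
\[
x_k=(\xi_k,0),\quad v_k=(r-A_k,\eta_k),\quad r-3k\le\xi_k\le r,\quad \tfrac{25}{16}A_N^2-A_k^2\le\eta_k^2\le r^2 .
\]
Suppose that this holds for some $k<N$. Then the formulas for $T$ and $G$ apply on all of $[x_k,v_k]$, and the slope at $\tau$ is $\tau\eta_k^2-d$, where $d=\xi_k-r+A_k\le A_k$ and $\eta_k^2\ge\frac9{16}A_N^2$. Put $\tau=\max\{d,0\}/\eta_k^2<1$. If $d\le0$, the search returns the trial at $\tau=0$. Otherwise both endpoint tests fail, and $\tau_1=\tau$, $\tau_2=1$, $\alpha_1=1$ satisfy \eqref{eq:two}. In either case,
\[
\xi_{k+1}=\xi_k-1-\tau d,\qquad \eta_{k+1}=(1-\tau a_{k+1})\eta_k,
\]
where $\tau d$ and $\tau a_{k+1}$ lie in $[0,\frac{16}9]$. Moreover, $\eta_{k+1}^2\ge\eta_k^2-2a_{k+1}A_k\ge\eta_k^2-(A_{k+1}^2-A_k^2)$, which completes the induction. Therefore,
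\[
\frac{N^2(F(x_N)-F^*)}{R_0^2}\ge\frac{N^2(r-3N)}{2r^2}\longrightarrow\frac{24}{5}>4,
\]
contrary to \eqref{eq:main}. For the printed equation of Remark~\ref{rem:misprint}, use the same construction with $\beta=\frac12$ and $\lambda=\frac18$. Then $A_1=\frac14$ and $A_N\sim N^2/32$, and \eqref{eq:main} is again exceeded by a factor tending to $\frac65$.
\end{exa}

\section{Consequences for superfast high-order methods}\label{sec:super}
Let $p\ge2$, $q=\lfloor p/2\rfloor$, and $0<M_{p+1}(f)=\sup_x\|D^{p+1}f(x)\|<\infty$. Algorithm~5 of \cite{AN2} is Algorithm~\ref{alg:main} with the inexact search and
\begin{equation}\label{eq:par}
\lambda=\tfrac c2,\qquad H=\tfrac{6}{(p-1)!}M_{p+1}(f),\qquad\beta\le\tfrac3{3p+2}.
\end{equation}

\begin{cor}[complexity of the upper level]\label{cor:upper}
Under \eqref{eq:par}, we have $F(x_k)-F^*\le\varepsilon$ for every $k\ge1$ with
\[
k\ge\frac{1-p}{2}+\frac{p+1}{2}\left(\frac{6\cdot4^p(3p+2)M_{p+1}(f)R_0^{p+1}}{(3p-1)(p-1)!\,\varepsilon}\right)^{\frac2{3p+1}} .
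\]
\end{cor}

\begin{proof}
Insert $H$ and $\frac1{1-\beta}\le\frac{3p+2}{3p-1}$ into \eqref{eq:main} and solve for $k$.
\end{proof}

This is the iteration bound of \cite[Theorem~19]{AN2}. It is $\mathcal{O}(\varepsilon^{-2/(6q+1)})$ for $p=2q$ and $\mathcal{O}(\varepsilon^{-1/(3q+1)})$ for $p=2q+1$.

The method has order $2q$ because of the way in which it computes a trial. For a center $y$, let
\[
\phi(z)=f(z)+\tfrac{H}{p+1}\|z-y\|^{p+1},\qquad
\rho(z)=\sum_{j=1}^q\tfrac{1}{(2j)!}D^{2j}f(y)[z-y]^{2j}+\tfrac{H}{p+1}\|z-y\|^{p+1},
\]
and let $\beta_\rho(x,z)=\rho(z)-\rho(x)-\ip{\nabla\rho(x)}{z-x}$. Starting from $z_0=y$, the lower level iterates
\begin{equation}\label{eq:inner}
z_i=\argmin_z\big\{\ip{\nabla\phi(z_{i-1})}{z}+\psi(z)+2L\beta_\rho(z_{i-1},z)\big\}.
\end{equation}
The count of these steps is quoted in \cite{AN2} from \cite{AN1}. For completeness, we derive it from the properties of $\rho$ on which it rests there. The argument is the standard one for relatively smooth functions \cite{LFN}, and we claim no novelty for it.

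\begin{prop}[complexity of the lower level]\label{prop:lower}
Let $\beta>0$, let $z^*$ minimize $\phi+\psi$, and let $\Theta>0$ be an upper bound for $\beta_\rho(y,z^*)$. Assume that, with positive constants $\mu,L,\nu,\bar L,D$,
\[
\mu\nabla^2\rho\preceq\nabla^2\phi\preceq L\nabla^2\rho,\qquad \beta_\rho(x,z)\ge\nu\|z-x\|^{p+1}\quad(x,z\in\E),
\]
and that the iterates lie in the ball $\|z-x^*\|\le D$, on which $\|\nabla^2\rho\|\le\bar L$. If $i\ge1$ and
\[
i\ge\frac{2L(p+1)}{\mu}\log\left(\frac{(2L-\mu)\bar LD}{\beta\varepsilon}\Big(\frac{2\Theta}{\nu}\Big)^{\frac1{p+1}}\right),
\]
then $F(z_i)-F^*<\varepsilon$ or $z_i$ yields an acceptable solution for the center $y$.
\end{prop}

\begin{proof}
Put $h=2L\rho-\phi$, so that $L\beta_\rho\le\beta_h\le(2L-\mu)\beta_\rho$. Up to a constant, the objective in \eqref{eq:inner} is $\phi+\psi+\beta_h(z_{i-1},\cdot)$. It is the sum of $2L\rho$ and a convex function, so its value at $z^*$ exceeds its minimum by at least $2L\beta_\rho(z_i,z^*)$. As $z^*$ minimizes $\phi+\psi$, this gives
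\[
L\beta_\rho(z_{i-1},z_i)+2L\beta_\rho(z_i,z^*)\le(2L-\mu)\beta_\rho(z_{i-1},z^*),
\]
and hence $\nu\|z_i-z_{i-1}\|^{p+1}\le2\Theta e^{-\mu i/(2L)}$. By optimality in \eqref{eq:inner}, the vector $g=\nabla h(z_{i-1})-\nabla h(z_i)-\nabla\phi(z_i)$ lies in $\partial\psi(z_i)$, and
\[
\|\nabla\phi(z_i)+g\|_*\le(2L-\mu)\bar L\|z_i-z_{i-1}\|\le\beta\varepsilon/D .
\]
If $F(z_i)-F^*\ge\varepsilon$, then $G=\nabla f(z_i)+g$ has $\|G\|_*\ge\varepsilon/D$ by convexity, and \eqref{eq:acc} follows.
\end{proof}

This is the logarithmic bound of \cite[Theorems~16 and~19]{AN2}, with $2L-\mu$ in place of $L-\mu$ inside the logarithm to match the coefficient $2L$ in \eqref{eq:inner}. In \cite{AN2}, the comparison of Hessians is asserted with $\mu=\frac12$ and $L=\frac32$. We keep it as a hypothesis because it can fail for $p\ge4$. Indeed, for $f(x)=(x-1)^4+\delta\sqrt{1+x^2}$ and $y=0$, we have $\phi''(1)=\mathcal{O}(\delta)$ and $\rho''(1)=24+\mathcal{O}(\delta)$ as $\delta\downarrow0$. The results of Section~\ref{sec:rate} and Corollary~\ref{cor:upper} do not use this hypothesis.

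\section{Conclusion}\label{sec:concl}
The rate $\mathcal{O}(k^{-(3p+1)/2})$ of the segment search methods follows from two facts about a single iteration. The model bound \eqref{eq:model} summarizes the search, whether exact or inexact. The product bound \eqref{eq:key} shows that the root of the weight and the slack cannot both increase slowly, and H\"older's inequality adds up these increments.

The passage from \eqref{eq:elim} to the growth of $A_k$ uses nothing else about the algorithm. An inequality of the same form holds for the accelerated Taylor descent method, by Lemma~2.5 and condition~(13) of \cite{BJLLS}, so the recursion \eqref{eq:old} can be removed from that analysis too.

\end{document}
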